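\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Et}{\tilde E}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Balanced Assemblies Set the Capacity of Multiplexed\\ Integration in ReLU Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a recurrent network of $n$ ReLU neurons, with fixed encoders and decoders, integrates $D$ signals exactly for inputs of any duration. Fanthomme and Monasson gave necessary and sufficient conditions for linear neurons and one signal. We give such conditions for ReLU neurons and any $D$, at the smallest possible rank $D$ of the weight matrix. Zero loss on sequences of length 2 is then equivalent to perfect integration, and forces the state onto a $D$-dimensional manifold. At rank $D+1$ the optimal training length is 4, and from rank $D+2$ on no length is enough. We then solve their capacity problem for ReLU neurons. With random decoders and no restriction on the rank, the largest number of signals that can be integrated exactly is $(1+o(1))\sqrt n$. Between $\sqrt n$ and about $n/4$ signals, the loss has infimum zero but no minimizer.
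\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent neural network (RNN) is trained on sequences of bounded length, and is then expected to work on longer ones. Integration of a signal is among the simplest tasks for which one can ask when this expectation is justified. It is also a classical subject in neuroscience \citep{Cannon,Seung}, and a natural test case for the theory of low-rank networks \citep{MO}.

\citet{FM} call a network that integrates inputs of every duration a generalizing integrator (GI). Their main rigorous result concerns linear neurons, one input channel and a diagonalizable weight matrix. It characterizes GIs by spectral conditions, and shows that a matrix of rank $r$ with zero loss on sequences of length $T\ge r+1$ is a GI. For ReLU neurons they derive sufficient conditions, and observe numerically that the currents of trained networks are linear in the $D$ integrals. They leave open whether this representation is the only possible one, whether it can obey Dale's law at rank $D$, and how the largest sustainable $D$ grows with the number $n$ of neurons.

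Much of the later theory concerns linear networks. \citet{CK} prove extrapolation for symmetric networks with balanced input and output weights, \citet{Bordelon} and \citet{GB} reduce the learning of an integrator to low-dimensional dynamics, and \citet{KP} study minima that fail beyond the training length. To our knowledge, the three questions above have remained open, and no analogue of the bound $T\ge r+1$ was known for ReLU integrators.

We pursue three aims. The first is to extend the characterization of GIs to ReLU neurons and any number of channels. We do so at the minimal rank $D$, where the linear representation turns out to be forced and Dale's law to be impossible (Theorem~\ref{thm:min}). The second is to find, for every rank, the shortest training length that guarantees generalization. It is 2 at rank $D$, 4 at rank $D+1$, and infinite beyond (Theorem~\ref{thm:horizon}). The third is to compute the capacity. One integer attached to the decoders decides whether the loss is bounded away from zero, approaches zero without reaching it, or vanishes at a GI (Theorem~\ref{thm:tri}). For random decoders, exact integration becomes possible at $n=(1+o(1))D^2$ (Theorem~\ref{thm:random}), whereas linear networks only need $n\ge D$.

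Section~\ref{sec:model} sets up the model. Networks of minimal rank are treated in Section~\ref{sec:min}, higher ranks in Section~\ref{sec:higher}, and the capacity in Section~\ref{sec:capacity}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendices.

\section{Definitions and model}
\label{sec:model}

\paragraph{The network.}
We use the model of \citet{FM}. The inputs $x_t\in\RR^D$, currents $\nu_t\in\RR^n$, activities $h_t\in\RR^n$ and outputs $y_t\in\RR^D$ obey
\begin{equation*}
\nu_t=W(h_{t-1}+Ex_t),\qquad h_t=\pos{\nu_t},\qquad y_t=B^\top h_t,\qquad h_{-1}=0 .
\end{equation*}
Both $\pos{\cdot}=\max(\cdot,0)$ and $|\cdot|$ act componentwise, and $\|\cdot\|$ is the Euclidean or operator norm. The columns of the $n\times D$ matrices $E$ and $B$ are the encoders $e_c$ and the decoders $d_c$. The $i$-th \emph{row} of $B$, seen as a vector $b_i\in\RR^D$, is the \textbf{readout vector} of neuron $i$. We assume $n\ge D$.

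\paragraph{The task.}
The target in channel $c$ is $\bar y_{c,t}=s_c\sum_{k=0}^t\gamma_c^{k+1}x_{c,t-k}$, with scale $s_c\ne0$ and decay $0<\gamma_c\le1$. Let $S$ and $\Gamma$ be the diagonal matrices of scales and decays, and put
\begin{equation*}
\xi_t=\Gamma Sx_t,\qquad \Et=E(\Gamma S)^{-1},\qquad L=W\Et,\qquad F(\nu)=B^\top\pos{\nu}.
\end{equation*}
From now on we refer to $\xi_t$ as the input. With $\nu_{-1}=0$ and $\bar y_{-1}=0$,
\begin{equation}\label{eq:dyn}
\nu_t=W\pos{\nu_{t-1}}+L\xi_t,\qquad y_t=F(\nu_t),\qquad \bar y_t=\Gamma\bar y_{t-1}+\xi_t .
\end{equation}
The loss on sequences of length $T$ is
\begin{equation*}
\loss_T(W)=\Ex\sum_{t=0}^{T-1}\|y_t-\bar y_t\|^2 ,
\end{equation*}
where the $x_{c,t}$ are independent standard Gaussians. Outputs are continuous in the inputs, so $\loss_T(W)=0$ if and only if $y_t=\bar y_t$ for all $t<T$ and all inputs. We then say that $W$ is \textbf{$T$-exact}. A GI is a matrix that is $T$-exact for every $T$.

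\paragraph{Encoders and decoders.}
Only $W$ is adjustable. We call the encoders and decoders \textbf{random} if they are independent and uniform on the unit sphere of $\RR^n$. We call them \textbf{generic} if any $D$ readout vectors are linearly independent and $E$ avoids a null set that depends only on $B$. Specifically, Appendices~\ref{app:program} and~\ref{app:inf} build from $B$ finitely many independent families of at most $n-D$ vectors, and we require that each family stay independent when the encoders are added to it. Random encoders and decoders are almost surely generic.

A non-empty set $\cA$ of neurons is \textbf{balanced} if
\begin{equation*}
\sum_{i\in\cA}\lambda_ib_i=0\quad\text{for some weights }\lambda_i>0 .
\end{equation*}
Extending the weights by zero gives a \emph{weight vector} $\lambda\in\RR^n$ with $B^\top\lambda=0$. We write $\kappa$ for the largest number of pairwise disjoint balanced sets. For generic decoders a balanced set has at least $D+1$ elements, so
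\begin{equation}\label{eq:kappa}
\kappa\le \frac n{D+1}.
\end{equation}

\section{Case of minimal rank}
\label{sec:min}

In this section $E$ and $B$ are arbitrary. A matrix is 1-exact if and only if $F(Lz)=z$ for all $z\in\RR^D$. This makes $L$ injective. Since $\range L\subseteq\range W$, every 1-exact matrix has rank at least $D$.

\subsection{Necessary and sufficient conditions for integration}

Among the neurons whose row of $L$ is non-zero, we put two in the same \textbf{assembly} if their rows are proportional, with a factor of either sign. In the $k$-th assembly the rows are $a_iu_k^\top$, for some unit vector $u_k$ and numbers $a_i\neq0$. Let $p_k\in\RR^n$ have entries $|a_i|$ on this assembly and zero elsewhere. From $\pos v=(v+|v|)/2$ we get
\begin{equation}\label{eq:split}
\pos{Lz}=\tfrac12Lz+\tfrac12\sum_k|u_k\cdot z|\,p_k .
\end{equation}
The functions $z_1,\dots,z_D$ and $|u_k\cdot z|$ are linearly independent. Indeed, at a point of $u_k^\perp$ lying on no other hyperplane $u_j^\perp$, the function $|u_k\cdot z|$ is the only one that is not differentiable. This comparison of kinks is standard for shallow ReLU networks; see \citet{DK1}. It gives, for $W$ of any rank,
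\begin{align}
F(Lz)=z\ \text{ for all }z&\iff B^\top L=2I\ \text{ and }\ B^\top p_k=0\ \text{ for all }k,\label{eq:read}\\
W\pos{Lz}=L\Gamma z\ \text{ for all }z&\iff WL=2L\Gamma\ \text{ and }\ Wp_k=0\ \text{ for all }k.\label{eq:rec}
\end{align}

\begin{theorem}\label{thm:min}
For a matrix $W$ of rank $D$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\loss_2(W)=0$.
\item[(b)] $W$ is a GI.
\item[(c)] $F(Lz)=z$ and $W\pos{Lz}=L\Gamma z$ for all $z\in\RR^D$.
\item[(d)] $B^\top L=2I$, $WL=2L\Gamma$, and $B^\top p_k=0$, $Wp_k=0$ for every assembly.
\end{enumerate}
In that case $\nu_t=L\bar y_t$ for all inputs and all times.
\end{theorem}

\begin{proof}
Assume (a). Then $F(Lz)=z$, so $L$ has rank $D$ and $\range W=\range L$. Given $z$, we may therefore write $W\pos{Lz}=Lz'$. On the input sequence $(z,0)$ the second output is $F(Lz')=z'$ and its target is $\Gamma z$. This proves (c). Under (c), induction in \eqref{eq:dyn} gives $\nu_t=L\bar y_t$ and $y_t=\bar y_t$, hence (b). Clearly (b) implies (a). Finally, (c) and (d) are equivalent by \eqref{eq:read} and \eqref{eq:rec}.
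\end{proof}

Condition (c) says that the proxy loss of \citet{FM} vanishes, and its sufficiency is due to them. The theorem shows that at rank $D$ the proxy loss and the true loss have the same zeros, and reduces both to finitely many equations.

\subsection{Structure of the solutions}

\paragraph{States and spectrum.}
The states of a GI of rank $D$ fill the set $\{\pos{Lz}:z\in\RR^D\}$. This is a piecewise linear $D$-dimensional manifold, on which $B^\top$ is a global chart. By (d), the non-zero eigenvalues of $W$ are exactly $2\gamma_1,\dots,2\gamma_D$, twice their values in a linear integrator, with eigenvectors $We_c$. Condition (d) also gives $d_c\cdot We_c=2s_c\gamma_c$. For unit encoders and decoders, it follows that $\|W\|\ge2\gamma_c\max(1,|s_c|)$ for every $c$. \citet{FM} obtained this bound for $D=1$ and large $n$, under an assumption on the signs of the singular vectors.

\paragraph{Sign-constrained connections.}
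Dale's law requires every column of $W$ to have a constant sign. \emph{No GI of rank $D$ obeys it.} Indeed, every column of such a GI has the form $Lz$. If $Lz\le0$, then $z=F(Lz)=0$. If $Lz\ge0$, then $-z=F(-Lz)=0$. Dale's law would thus force $W=0$. Exact integration therefore requires an additional mode, such as the one seen in the sign-constrained simulations of \citet{FM}.

\paragraph{Approximate integrators.}
The passage from two time steps to all times survives small errors.

\begin{proposition}
Let $W$ have rank $D$, let $\gamma=\max_c\gamma_c<1$ and $\epsilon\le(1-\gamma)/6$. Suppose that on every input sequence $(z,0)$ both output errors are at most $\epsilon\|z\|$. Then, for all inputs bounded in norm by $X$ and all $t$,
\begin{equation*}
\|y_t-\bar y_t\|\le\frac{8\epsilon X}{(1-\gamma)^2}.
\end{equation*}
\end{proposition}

\begin{proof}
We have $\|F(Lz)-z\|\le\epsilon\|z\|$, so $L$ is injective and we can write $W\pos{Lz}=L\phi(z)$. The bound on the second output gives $\|\phi(z)-\Gamma z\|\le\epsilon\|z\|+\epsilon\|\phi(z)\|$. Hence $\|\phi(z)\|\le2\|z\|$, and in turn
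\begin{equation*}
\|\phi(z)-\Gamma z\|\le3\epsilon\|z\|,\qquad\|\phi(z)\|\le\tfrac{1+\gamma}2\|z\| .
\end{equation*}
The currents are $\nu_t=Lz_t$ with $z_t=\phi(z_{t-1})+\xi_t$. Summing geometric series, we get first $\|z_t\|\le2X/(1-\gamma)$ and then $\|z_t-\bar y_t\|\le6\epsilon X/(1-\gamma)^2$. It remains to add $\|y_t-z_t\|\le\epsilon\|z_t\|$.
\end{proof}

\section{Case of higher rank}
\label{sec:higher}

\paragraph{Reachable currents.}
Let $\cR_t$ be the set of values of $\nu_t$ over all inputs, so that
\begin{equation*}
\cR_{-1}=\{0\},\qquad \cR_t=\{W\pos\nu+L\xi:\ \nu\in\cR_{t-1},\ \xi\in\RR^D\}.
\end{equation*}
By induction these sets increase with $t$, and once two consecutive sets agree the sequence is constant. The matrix $W$ is $T$-exact if and only if
\begin{equation}\label{eq:step}
F(W\pos\nu+L\xi)=\Gamma F(\nu)+\xi\qquad\text{for all }\nu\in\cR_{T-2},\ \xi\in\RR^D .
\end{equation}
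For necessity, take inputs that produce $\nu$ at time $T-2$ and append $\xi$. For sufficiency, note that $\nu_{t-1}\in\cR_{T-2}$ for all $t<T$, so that $y_t$ and $\bar y_t$ obey the same recursion. Generalization can therefore fail only through states not reached in training, a mechanism emphasized by \citet{RG}.

\paragraph{Optimal training length.}
Let $T^*(r)$ be the least $T$ such that every $T$-exact matrix of rank at most $r$ is a GI, with $T^*(r)=\infty$ if there is none.

\begin{theorem}\label{thm:horizon}
For arbitrary encoders and decoders, $T^*(D)\le2$ and $T^*(D+1)\le4$. If they are generic, with $\kappa\ge D+2$ and $n\ge3D+4$, then
\begin{equation*}
T^*(D)=2,\qquad T^*(D+1)=4,\qquad T^*(r)=\infty\quad\text{for }r\ge D+2 .
\end{equation*}
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:min}. Let $W$ be 4-exact of rank $D+1$. For $t\ge0$, the set $\cR_t$ lies in $\range W$. It is invariant under multiplication by non-negative scalars and under translation by $\range L$. It is therefore determined by its image in the line $\range W/\range L$, and this image is $\{0\}$, a half-line or the whole line. The sequence $\cR_0\subseteq\cR_1\subseteq\cdots$ can thus increase strictly at most twice, so $\cR_t=\cR_2$ for all $t\ge2$. By \eqref{eq:step}, $W$ is a GI. The matching counterexamples are built in Appendix~\ref{app:program}.
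\end{proof}

The counterexamples of rank $D+2$ have weights bounded uniformly in $T$. Appendix~\ref{app:program} also gives a GI of rank $D+1$ whose currents fill a $(D+1)$-dimensional space. The rank assumption in Theorem~\ref{thm:min} is therefore needed for the representation to be forced.

\paragraph{Comparison with linear neurons.}
The argument applies equally to the identity activation. The sets $\cR_t$ are then subspaces, whose dimension starts at $D$ and cannot exceed $r$, so $T\ge r-D+2$ suffices. This is the dimension count of classical realization theory \citep{HK}. For $D=1$ it is the bound of \citet{FM}, without diagonalizability. The two activations compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Rank $r$ & $D$ & $D+1$ & $\ge D+2$\\
\midrule
Linear: sufficient length & 2 & 3 & $r-D+2$\\
ReLU: optimal length & 2 & 4 & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

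\section{Capacity for multiple channels}
\label{sec:capacity}

We now ask when a GI exists at all. The matrix $W$ may have any rank.

\subsection{Case of generic decoders}

\begin{theorem}\label{thm:tri}
Let $D\ge2$ and $T\ge1$, and let the encoders and decoders be generic.
\begin{enumerate}
\item[(i)] If $\kappa\le1$, then $\inf_W\loss_T(W)>0$.
\item[(ii)] If $2\le\kappa<D$, then $\inf_W\loss_T(W)=0$, but the infimum is not attained, and $\|W\|\to\infty$ along every minimizing sequence.
\item[(iii)] If $\kappa\ge D$, there is a GI of rank $D$.
\end{enumerate}
In particular, a GI exists if and only if $\kappa\ge D$, and this requires $n\ge D(D+1)$.
\end{theorem}

\begin{proof}
Suppose that $\loss_T(W)=0$. By \eqref{eq:read}, every assembly is a balanced set. Also $L$ has rank $D$, so there are at least $D$ assemblies. Hence $\kappa\ge D$, and $n\ge D(D+1)$ by \eqref{eq:kappa}. Conversely, if $\kappa\ge D$ then $n\ge D(D+1)\ge3D$, and Appendix~\ref{app:program} builds a GI of rank $D$. Appendix~\ref{app:inf} shows that the infimum is zero exactly when $\kappa\ge2$. Finally, $\loss_T$ is continuous, so in case (ii) a minimizing sequence has no bounded subsequence.
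\end{proof}

The bound $D(D+1)$ is attained on a non-empty open set of decoders, namely whenever the readout vectors are the vertices of $D$ simplices with the origin in their interior.

It is known that ReLU approximation problems may lack minimizers \citep{LMQ}, and that limits of shallow networks arise from neurons whose hyperplanes merge as their weights diverge \citep{DK2}. Case (ii) uses this mechanism, and identifies exactly the decoders for which it occurs in the integration task.

\subsection{Case of random decoders}

For random decoders, $B$ is a standard Gaussian matrix multiplied on the right by an invertible diagonal matrix. Balanced sets are unchanged by this multiplication, and by positive rescaling of each row. In computing $\kappa$ we may therefore take the $b_i$ independent and uniform on a sphere in $\RR^D$. For $m$ such points, the formula of \citet{Wendel} reads
\begin{equation}\label{eq:wendel}
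\Prob\big(0\notin\mathrm{conv}(b_1,\dots,b_m)\big)=2^{-(m-1)}\sum_{k=0}^{D-1}\binom{m-1}k .
\end{equation}
As $D\to\infty$, this tends to 1 if $m\le(2-\epsilon)D$, and to 0 if $m\ge(2+\epsilon)D$.

Packing disjoint simplices around a point is a problem going back to \citet{Birch}. For random points, \citet{DLH} split the sample into blocks fixed in advance and apply \eqref{eq:wendel} to each. This spends about $2D$ points per balanced set, twice what \eqref{eq:kappa} allows. Choosing the sets adaptively removes the factor of two.

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property. Fix $\epsilon>0$ and let the encoders and decoders be random. With probability tending to one as $D\to\infty$, for every $T\ge1$:
\begin{enumerate}
\item[(i)] if $n\le(2-\epsilon)D$, the infimum of $\loss_T$ is positive;
\item[(ii)] if $(4+\epsilon)D\le n<D(D+1)$, it is zero and is not attained;
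\item[(iii)] if $n\ge D^2+CD^{3/2}\sqrt{\log D}$, then $\kappa\ge D+2$, so that a GI of rank $D$ exists and all the conclusions of Theorem~\ref{thm:horizon} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:tri}. In case (i), \eqref{eq:wendel} gives $\kappa=0$. In case (ii), \eqref{eq:wendel} applied to two halves of the network gives $\kappa\ge2$, while \eqref{eq:kappa} gives $\kappa<D$. The bound in (iii) is proved in Appendix~\ref{app:packing}.
\end{proof}

Draw a sequence of random encoders and decoders in $\RR^n$, and let $D_{\max}(n)$ be the largest $D$ such that the first $D$ pairs admit a GI. Theorems~\ref{thm:tri} and~\ref{thm:random} give, for an absolute constant $C'$ and with probability tending to one,
\begin{equation}\label{eq:capacity}
\sqrt n-C'n^{1/4}\sqrt{\log n}\ \le\ D_{\max}(n)\ <\ \sqrt n .
\end{equation}
For instance, with random decoders a network of the size $n=1000$ simulated by \citet{FM} can integrate at most 31 channels exactly.

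\section{Conclusion and perspectives}
\label{sec:conclusion}

\paragraph{Summary and open questions.}
We have characterized ReLU integrators of minimal rank for any number of channels, found the optimal training length at every rank, and obtained the capacity with its leading constant.

These results describe the zeros and the infimum of the loss. They do not show that gradient descent reaches a GI, and they do not cover saturating activations or neurons with biases. Two thresholds remain to be located. We do not know whether exactly $D(D+1)$ neurons suffice with high probability, nor where between $2D$ and $4D$ the infimum of the loss first vanishes. The networks that we use to approach this infimum have diverging weights and activities, so the best accuracy at bounded weights is a separate question.

\paragraph{Nature of the representations.}
With generic decoders, the neurons of an exact integrator of rank $D$ cannot have arbitrary mixed selectivities. Each axis $u_k$ along which a neuron is tuned must be shared by at least $D+1$ neurons, whose rectifications cancel in the output. Such an assembly generalizes the push--pull pair familiar from oculomotor models \citep{Cannon}. If the decoders may be chosen, one can take opposite readout vectors, and the construction of Appendix~\ref{app:program} works with pairs and $n=3D$. The law \eqref{eq:capacity} thus measures the cost of a readout that is not adapted to the task.

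\appendix
\newpage
\noindent{\LARGE\bf Supplementary information}

\section{Networks built from balanced sets}
\label{app:program}

Each balanced set can carry one real variable, which the decoders read linearly.

\begin{lemma}\label{lem:program}
Let the encoders and decoders be generic, with $D\le K\le\kappa$ and $n\ge2K+D$. There are an injective $n\times K$ matrix $P$ and a $D\times K$ matrix $V$, whose first $D$ columns are independent, with the following property. For all $A,A'\in\RR^{K\times K}$ and $U\in\RR^{K\times D}$, some $W$ of rank at most $K$ produces
\begin{equation*}
\nu_t=P\zeta_t,\qquad y_t=V\zeta_t,\qquad \zeta_t=A\zeta_{t-1}+A'|\zeta_{t-1}|+U\xi_t,\qquad\zeta_{-1}=0 .
\end{equation*}
The matrix $W$ can be chosen to depend linearly on $(A,A',U)$.
\end{lemma}

\begin{proof}
Fix disjoint balanced sets $\cA_1,\dots,\cA_K$ and a neuron $i_k$ in each. Let $Q$ have their weight vectors as columns. Obtain $P$ from $Q$ by changing, in column $k$, the sign of every entry except entry $i_k$. The supports are disjoint, so
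\begin{equation*}
\pos{P\zeta}=\tfrac12P\zeta+\tfrac12Q|\zeta| .
\end{equation*}
Since $B^\top Q=0$, we have $F(P\zeta)=V\zeta$ with $V=\frac12B^\top P$. Column $k$ of $V$ is a positive multiple of $b_{i_k}$, so the first $D$ columns are independent.

Each $\cA_k$ has at least two elements, so the $2K$ columns of $P$ and $Q$ are independent. By genericity, the matrix $(P,Q,\Et)$ has a left inverse. Hence there is a $K\times n$ matrix $R$, linear in $(A,A',U)$, with $RP=2A$, $RQ=2A'$ and $R\Et=U$. Take $W=PR$. Then $W\pos{P\zeta}+L\xi=P(A\zeta+A'|\zeta|+U\xi)$, and the claim follows by induction.
\end{proof}

Write $\zeta=(z,m)$ with $z\in\RR^D$ and $m\in\RR^{K-D}$. The map $\zeta\mapsto(V\zeta,m)$ is invertible. We may therefore prescribe $y_t$ and $m_t$ as arbitrary linear functions of $\zeta_{t-1}$, $|\zeta_{t-1}|$ and $\xi_t$. In each example below, $\xi_t$ is added to $y_t$ and does not enter $m_t$, so the inputs can steer $z_t$ to any sequence of values. Fix a non-zero vector $a\in\RR^D$.

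\paragraph{Case $K=D$.}
The choice $y_t=\Gamma y_{t-1}+\xi_t$ is a GI of rank $D$, which proves Theorem~\ref{thm:tri}(iii). The choice $y_t=\xi_t$ is 1-exact but not 2-exact, so $T^*(D)\ge2$.

\paragraph{Case $K=D+1$.}
Take
\begin{equation*}
m_t=|z_{1,t-1}|-m_{t-1},\qquad y_t=\Gamma y_{t-1}+\xi_t+\pos{-m_{t-1}}\,a .
\end{equation*}
Then $m_{-1}=m_0=0$ and $m_1\ge0$, so the network is 3-exact. If $z_{1,0}=1$ and $z_{1,1}=0$, then $m_2=-1$ and $y_3-\bar y_3=a$. Thus $T^*(D+1)\ge4$.

With $a$ replaced by zero, the same network is a GI. Since $m_2=|z_{1,1}|-|z_{1,0}|$ and $z_2$ take arbitrary values, its currents fill the $(D+1)$-dimensional space $\range P$.

\paragraph{Case $K=D+2$.}
Given $T\ge2$, let $\varphi=\pi/T$ and take
\begin{gather*}
m_t=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}m_{t-1}+\begin{pmatrix}|z_{1,t-1}|\\0\end{pmatrix},\\
y_t=\Gamma y_{t-1}+\xi_t+\pos{-m_{2,t-1}}\,a .
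\end{gather*}
The second component of $m_t$ is
\begin{equation*}
m_{2,t}=\sum_{j=0}^{t-1}|z_{1,j}|\,\sin\big((t-1-j)\varphi\big).
\end{equation*}
It is non-negative for $t\le T+1$, so the network is $T$-exact. If $z_{1,0}=1$ and $z_{1,j}=0$ for $j\ge1$, then $m_{2,T+2}=-\sin\varphi<0$, and the output at time $T+3$ is wrong. Thus $T^*(r)=\infty$ for $r\ge D+2$. The coefficients of this recursion are bounded uniformly in $T$, and hence so is $W$.

\section{Infimum of the loss}
\label{app:inf}

Let $D\ge2$ and $T\ge1$, with generic encoders and decoders. We prove that $\inf_W\loss_T=0$ if and only if $\kappa\ge2$.

\paragraph{Two balanced sets are sufficient.}
The sign of the first input will select one of the two sets. A large current, invisible to the decoders, then keeps that set in its linear regime and silences the other.

Let $\cA_+,\cA_-$ be disjoint balanced sets with weight vectors $\lambda_+,\lambda_-$, so that $n\ge2D+2$. For $\sigma\in\{+,-\}$, let $J_\sigma$ be the coordinate projection onto $\cA_\sigma$. The readout vectors in $\cA_\sigma$ span $\RR^D$, so there is an $n\times D$ matrix $G_\sigma=J_\sigma G_\sigma$ with $B^\top G_\sigma=I$.

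For each $\sigma$, the $D+2$ columns of $(\lambda_+,\lambda_-,G_\sigma)$ are independent, as one sees by applying $B^\top$. By genericity they remain independent together with the columns of $\Et$. We can therefore choose, row by row, a matrix $W_0$ whose rows outside $\cA_+\cup\cA_-$ vanish and which satisfies
\begin{equation}\label{eq:W0}
W_0\lambda_\pm=0,\qquad J_\sigma W_0G_\sigma=G_\sigma\Gamma,\qquad J_\sigma W_0\Et=G_\sigma\qquad(\sigma=\pm).
\end{equation}
We can also choose $q\in\RR^n$ with $q\cdot\lambda_\pm=\pm1$ and $q^\top\Et=(1,0,\dots,0)$. For $M>0$ put
\begin{equation*}
W=W_0+M(\lambda_+-\lambda_-)\,q^\top .
\end{equation*}
The current is $\nu_t=\omega_t+m_t(\lambda_+-\lambda_-)$, where $\omega_t=W_0(h_{t-1}+\Et\xi_t)$ and $m_t=M(q\cdot h_{t-1}+\xi_{1,t})$. Since $\pos\cdot$ is 1-Lipschitz,
\begin{equation*}
h_t=\pos{m_t}\lambda_++\pos{-m_t}\lambda_-+\rho_t\qquad\text{with}\qquad\|\rho_t\|\le\|\omega_t\| .
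\end{equation*}
Substituting, with $m_{-1}=0$ and $\rho_{-1}=0$, we find
\begin{equation*}
\omega_t=W_0(\rho_{t-1}+\Et\xi_t),\qquad m_t=M(m_{t-1}+q\cdot\rho_{t-1}+\xi_{1,t}),\qquad y_t=B^\top\rho_t .
\end{equation*}
For $t<T$, the norms of $\omega_t$, $\rho_t$ and $y_t$ are thus at most a constant times $\sum_{j<T}\|\xi_j\|$, and the constant does not depend on $M$.

Fix an input sequence with $\xi_{1,0}\ne0$, and let $\sigma$ be the sign of $\xi_{1,0}$. By induction, $\sigma m_t\to+\infty$ as $M\to\infty$ for each $0\le t<T$. For large $M$ the currents are then positive on $\cA_\sigma$, negative on $\cA_{-\sigma}$ and zero elsewhere, so $\rho_t=J_\sigma\omega_t$. A second induction, using \eqref{eq:W0}, gives $\rho_t=G_\sigma\bar y_t$. Hence $y_t=\bar y_t$ for all $t<T$ once $M$ is large. By dominated convergence, $\loss_T(W)\to0$.

\paragraph{Two balanced sets are necessary.}
Suppose that the infimum is zero. The term $t=0$ of the loss provides matrices $L^{(j)}$ with $\Ex\|F(L^{(j)}\xi_0)-\xi_0\|^2\to0$. Write row $i$ of $L^{(j)}$ as $r_i^{(j)}(v_i^{(j)})^\top$, with $r_i^{(j)}\ge0$ and $\|v_i^{(j)}\|=1$. After passing to a subsequence, $v_i^{(j)}\to v_i$ and $r_i^{(j)}\to r_i\in[0,\infty]$. For a unit vector $u$ set
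\begin{equation*}
\cA(u)=\{i:v_i=u\},\qquad N_j(u)=\sum_{i\in\cA(u)}r_i^{(j)}\,b_i\,(v_i^{(j)})^\top .
\end{equation*}

Let $z$ lie on none of the hyperplanes $v_i^\perp$. On a fixed small ball around $z$ and for large $j$, the map $F(L^{(j)}\cdot)$ is linear, with matrix $\sum_{u:\,u\cdot z>0}N_j(u)$. Mean-square convergence of linear maps on a ball implies convergence of their matrices, so
\begin{equation}\label{eq:chamber}
\sum_{u:\,u\cdot z>0}N_j(u)\longrightarrow I .
\end{equation}
Given $u$, choose $z_0\in u^\perp$ outside all the hyperplanes $v_i^\perp\ne u^\perp$. Applying \eqref{eq:chamber} to $z_0\pm\delta u$ for small $\delta>0$ and subtracting, we get
\begin{equation}\label{eq:wall}
N_j(u)-N_j(-u)\longrightarrow0 .
\end{equation}

We use the following observation twice. Suppose that numbers $\alpha_i^{(j)}\ge0$, $i\in\cA$, are not all zero and satisfy $\sum_{i\in\cA}\alpha_i^{(j)}b_i=o(\max_i\alpha_i^{(j)})$. Then $\cA$ contains a balanced set: divide by the maximum, pass to a subsequential limit, and take its support.

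Call the line $\RR u$ \emph{heavy} if $r_i>0$ for some $i\in\cA(u)\cup\cA(-u)$. Multiplying \eqref{eq:wall} by $u$ gives
\begin{equation*}
\sum_{i\in\cA(u)\cup\cA(-u)}r_i^{(j)}\,|v_i^{(j)}\cdot u|\;b_i\longrightarrow0,
\end{equation*}
where $|v_i^{(j)}\cdot u|\to1$. For a heavy line, the observation shows that $\cA(u)\cup\cA(-u)$ contains a balanced set. If there are two heavy lines, then $\kappa\ge2$.

Lines that are not heavy contribute $o(1)$ to \eqref{eq:chamber}. In the remaining case there is thus exactly one heavy line $\RR u$, and both $N_j(u)$ and $N_j(-u)$ tend to $I$. If all $r_i$ with $i\in\cA(u)$ were finite, the limit of $N_j(u)$ would have rank at most one, contradicting $D\ge2$. So one of them is infinite. As $N_j(u)u$ stays bounded, the observation gives a balanced set in $\cA(u)$. The same holds for $\cA(-u)$, and again $\kappa\ge2$.

\section{Disjoint balanced sets among random readout vectors}
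\label{app:packing}

We prove Theorem~\ref{thm:random}(iii). We give each neuron an auxiliary random height, and repeatedly remove the balanced set of lowest weighted height. This adapts the method of soft local times \citep{PT}, in which the points of a Poisson process are removed one at a time by raising a graph. Here the graph is chosen by a linear program and removes $D+1$ points at once.

Let $\mathbb S$ be the sphere of radius $\sqrt D$ in $\RR^D$, with $D\ge2$, and let $\mu$ be its uniform probability measure. Let $\Pi$ be a Poisson process on $\mathbb S\times(0,\infty)$ with intensity $\Lambda=\mu\otimes d\ell$. A point $(b,\ell)$ has \emph{direction} $b$ and \emph{height} $\ell$. The directions of the $n$ lowest points are independent with law $\mu$, and we take them as the readout vectors.

Almost surely, any $D$ directions of $\Pi$ are linearly independent, any $D+1$ are affinely independent, and some $D+1$ are balanced. Also, no $D+2$ points of $\Pi$ lie on the graph of an affine function.

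Consider $D+1$ points $X=\{(b_i,\ell_i)\}$ whose directions are balanced and affinely independent, with weights normalized by $\sum_i\lambda_i=1$. Let $g_X$ be the affine function with $g_X(b_i)=\ell_i$, and put
\begin{equation*}
\theta_X=\pos{g_X},\qquad v_X=\int\theta_X\,d\mu .
\end{equation*}
We call such a set $X\subset\Pi$ a \emph{floor} if all other points of $\Pi$ lie strictly above the graph of $g_X$, or equivalently of $\theta_X$.

\paragraph{Existence and uniqueness of the floor.}
Let $\mathcal G$ be the set of affine functions $g$ with $g(0)\ge0$ and $g(b)\le\ell$ for all $(b,\ell)\in\Pi$. Take any $D+1$ points of $\Pi$ with balanced directions. The inequalities $g(b_i)\le\ell_i$ and $\sum_i\lambda_ig(b_i)=g(0)\ge0$ bound all the values $g(b_i)$, and hence bound $g$. The constraints from sufficiently high points are therefore redundant, and $\mathcal G$ is a polytope in $\RR^{D+1}$.

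Small positive constants belong to $\mathcal G$, so the maximum of $g(0)$ on $\mathcal G$ is positive. It is attained at a vertex. The graph of this vertex contains at least $D+1$ points of $\Pi$, hence exactly $D+1$. By linear programming duality, the origin is a convex combination of their directions. All the coefficients are positive, since any $D$ directions are independent. These points form a floor.

Conversely, if $X$ is a floor and $g\in\mathcal G$, then
\begin{equation*}
g(0)=\sum_i\lambda_ig(b_i)\le\sum_i\lambda_i\ell_i=g_X(0),
\end{equation*}
with equality only for $g=g_X$. Thus $g_X$ is the unique maximizer, and there is exactly one floor.

\paragraph{Removal of the floor.}
Let $X$ be the floor, listed in uniformly random order, and let
\begin{equation*}
\Pi'=\{(b,\ell-\theta_X(b)):(b,\ell)\in\Pi\setminus X\}.
\end{equation*}
The multivariate Mecke equation \citep[Chapter~4]{LP} states that, for measurable $\Phi\ge0$,
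\begin{equation*}
\Ex\sum_{Y}\Phi(Y,\Pi\setminus Y)=\int\Ex\,\Phi(Y,\Pi)\,\Lambda^{\otimes(D+1)}(dY),
\end{equation*}
where the sum runs over ordered $(D+1)$-tuples of distinct points of $\Pi$. Fix a tuple $Y$ with balanced directions. The event that $\Pi$ has no point on or under the graph of $\theta_Y$ has probability $e^{-v_Y}$, and is independent of the points above the graph. These points, shifted down by $\theta_Y$, again form a Poisson process of intensity $\Lambda$. Since the floor is unique, we obtain for all measurable $\phi,\psi\ge0$
\begin{equation}\label{eq:mecke}
\Ex\big[\phi(X)\psi(\Pi')\big]=\frac{\Ex\,\psi(\Pi)}{(D+1)!}\int_{Y\text{ balanced}}\phi(Y)\,e^{-v_Y}\,\Lambda^{\otimes(D+1)}(dY).
\end{equation}
Hence $\Pi'$ is independent of $X$ and has the law of $\Pi$. Moreover, the law of $X$ is invariant under rotations of $\mathbb S$.

\paragraph{Height of the floor.}
The volume $v_Y$ is homogeneous of degree one in the $D+1$ heights. Rescaling them in \eqref{eq:mecke} gives $\Ex\,e^{\beta v_X}=(1-\beta)^{-(D+1)}$ for $\beta<1$, an instance of the Gamma laws of \citet{MZ}. In particular, using Markov's inequality with $\beta=1/2$,
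\begin{equation}\label{eq:gamma}
\Ex\,v_X=D+1,\qquad\Prob\big(v_X>2(D+1)\big)\le(2/e)^{D+1}.
\end{equation}
By rotation invariance, $\Ex\,\theta_X(b)$ does not depend on $b$. Integrating over $b$ gives
\begin{equation}\label{eq:mean}
\Ex\,\theta_X(b)=D+1\qquad\text{for every }b\in\mathbb S .
\end{equation}

Write $g_X(b)=\tau+w\cdot b$. Here $\tau>0$, and almost surely $w\ne0$ because the heights are distinct. The vector $\hat w=w/\|w\|$ is uniform on the unit sphere. Jensen's inequality gives $v_X\ge\tau$. For a unit vector $u$, the variable $u\cdot b$ has second moment 1 and fourth moment at most 3 under $\mu$, so $\int|u\cdot b|\,d\mu\ge1/\sqrt3$ by H\"older's inequality. Therefore
\begin{equation*}
v_X\ge\int\pos{w\cdot b}\,d\mu=\frac12\int|w\cdot b|\,d\mu\ge\frac{\|w\|}4,
\end{equation*}
and consequently
\begin{equation}\label{eq:shape}
\theta_X(b)\le v_X\,\big(1+4|\hat w\cdot b|\big).
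\end{equation}

\paragraph{Iteration.}
Remove floors $K=D+2$ times in succession. By \eqref{eq:mecke}, the floors $X_1,\dots,X_K$ are independent and identically distributed. The shifts leave directions unchanged, so these floors come from $K$ disjoint subsets of $\Pi$ with balanced directions. It remains to show that these subsets lie among the $n$ lowest points.

Write $\theta_k=\theta_{X_k}$. A point of $X_k$ with direction $b$ has, in the original process $\Pi$, the height
\begin{equation}\label{eq:height}
\theta_1(b)+\dots+\theta_{k-1}(b)+\theta_k(b).
\end{equation}
Let $\tilde\theta_k=\theta_k$ if $v_{X_k}\le2(D+1)$, and $\tilde\theta_k=0$ otherwise. By \eqref{eq:gamma}, we have $\tilde\theta_k=\theta_k$ for all $k\le K$, except with probability at most $K(2/e)^{D+1}$.

Fix $b\in\mathbb S$. By \eqref{eq:mean} and \eqref{eq:shape}, the independent variables $\tilde\theta_j(b)/(D+1)$ have mean at most 1 and lie between 0 and $2+8|\hat w_j\cdot b|$. We now use two standard facts \citep[Sections~2.6 and~3.4]{Ver}. First, a coordinate of a uniform point of $\mathbb S$, which has the law of $\hat w_j\cdot b$, is sub-Gaussian with an absolute constant. Second, a sum of at most $K$ independent variables of bounded sub-Gaussian norm exceeds its mean by $x>0$ with probability at most $2e^{-c_0x^2/K}$, where $c_0>0$ depends only on the bound. For an absolute constant $C_1$ and every $k\le K$, it follows that
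\begin{equation}\label{eq:hoeffding}
\Prob\Big(\sum_{j<k}\tilde\theta_j(b)>(D+1)\big(K+C_1\sqrt{K\log D}\big)\Big)\le D^{-4}.
\end{equation}
Since $X_k$ is independent of the earlier floors, \eqref{eq:hoeffding} also holds when $b$ is any one of the $D+1$ directions of $X_k$. For the last term of \eqref{eq:height} we use the uniform bound $\tilde\theta_k\le2(D+1)(1+4\sqrt D)$, which follows from \eqref{eq:shape}.

Take a union bound over the $K(D+1)$ removed points. With probability $1-O(D^{-2})$, they all have original height at most
\begin{equation*}
H=D^2+C_2D^{3/2}\sqrt{\log D},
\end{equation*}
for an absolute constant $C_2$. The number of points of $\Pi$ of height at most $H$ is Poisson with mean $H$. By Chebyshev's inequality it exceeds $H+D^{3/2}$ with probability at most $H/D^3=O(1/D)$. If $n\ge H+D^{3/2}$, the $n$ lowest points therefore contain $D+2$ disjoint balanced sets with probability $1-O(1/D)$. This proves Theorem~\ref{thm:random}(iii). \qed

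\end{document}
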